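# A Nearly Cubic Lower Bound for Detecting Inconsistent Defeasible and Strict Information by Forward Chaining

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldszmidt and Pearl decide the probabilistic consistency of defeasible sentences $D$ and strict sentences $S$ with about $|D|^2/2+|S|$ satisfiability tests. When every test is a Horn problem, the cost is cubic in the length $N$ of the database. We show that the exponent three is optimal for programs that derive inconsistency by forward chaining from the presence of sentences. These programs include monotone circuits and clausal encodings evaluated by unit propagation.

For every $\alpha<3$ we construct databases, with $|D|=\Theta(N)$, on which such a program needs $N^{\alpha}$ rules, even if it must detect only contradictions involving a bounded number of defaults. All tests on these databases are Horn problems, although some antecedents are Horn clauses rather than conjunctions of atoms. The bound extends to entailment. It uses no complexity assumption, and it does not apply to unrestricted algorithms.

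## 1 Introduction

A contradiction among defaults need not be a logical contradiction. Suppose that birds always fly, while penguins are typically birds and typically flightless. Read as material implications, these sentences hold in any world without penguins. Their defect appears only when we try to exhibit a typical penguin.

[Goldszmidt and Pearl, 89], extending [Adams, 75], turned this observation into a procedure. One looks for a default that can be verified without falsifying any other sentence, sets it aside, and starts again. A default that fails the test may pass it later, so the cost is a product of three factors: the number of rounds, the number of defaults tested in a round, and the cost of a test. With Horn tests [Dowling and Gallier, 84] the product is $O(|D|^2N)$. Successive tests are nearly identical, and one may hope that sharing work among them would remove one of the factors.

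This paper shows that no such saving is possible within forward chaining. We fix a database and ask for a program that is told which defaults have been asserted, and raises an alarm when they are inconsistent with the strict sentences. This is the service that a satisfiability solver needs from an encoding if it is to reject inconsistent selections of defaults by propagation. The program may be designed for the particular database, may be recursive, and may use auxiliary atoms with any meaning. The procedure above yields a program with $O(|D|^2N)$ rules. We prove a lower bound of $N^{\alpha}$ for every $\alpha<3$.

The complexity of conditional knowledge bases was classified in [Eiter and Lukasiewicz, 00], including P-completeness results for the Horn case. Such results do not determine an exponent. Our programs are a form of the consistency checkers of [Bessiere et al., 09], who related unit propagation to monotone circuits. Lower bounds for monotone circuits go back to [Razborov, 85] and [Alon and Boppana, 87], and some survive recursion. For instance, detecting a triangle on $n$ vertices takes $\Omega(n^3/\log^4 n)$ gates even in a cyclic monotone circuit ([Karchmer, 93], [Cavalar and Oliveira, 25]).

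Placing a hard circuit inside the satisfiability tests is not enough here, because a bounded number of rounds can be simulated with $O(N^2)$ rules. We must show that nearly quadratic work has to be repeated nearly $N$ times, on an input of only $O(N)$ bits. We know of no earlier superquadratic lower bound for this problem.

Section 2 fixes the definitions and section 3 states the results. Section 4 constructs the databases, section 5 gives examples, and section 6 discusses what remains open. The proofs are collected in the appendix.

## 2 Notation and Preliminary Definitions

A database $X=D\cup S$ consists of *defaults* $\phi\rightarrow\psi$ and *strict sentences* $\phi\Rightarrow\psi$, where $\phi$ and $\psi$ are propositional formulas. A truth assignment *verifies* either kind of sentence if it satisfies $\phi\wedge\psi$. It *falsifies* the sentence if it violates the *material counterpart* $\phi\supset\psi$.

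**Definition 1** (*Consistency and tolerance*). $X$ is *p-consistent* if for every $\varepsilon>0$ some probability distribution gives every antecedent positive probability, every default conditional probability at least $1-\varepsilon$, and every strict sentence conditional probability 1. A sentence is *tolerated* by a set of sentences if some truth assignment verifies it and falsifies no member of the set.

We use Theorems 1 and 2 of [Goldszmidt and Pearl, 89] in the following form.

- **(GP1)** $S$ is p-consistent iff it tolerates each of its members. In that case, $D\cup S$ is p-inconsistent iff $D$ has an *offending* subset: a non-empty $D''$ no member of which is tolerated by $D''\cup S$.
- **(GP2)** If $X\cup\{True\rightarrow\phi\}$ is p-consistent, then $X$ p-entails $\phi\rightarrow\psi$ iff $X\cup\{\phi\rightarrow\neg\psi\}$ is p-inconsistent.

No other property of p-entailment is needed.

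**Definition 2** (*Horn-testable database*). $X$ is *Horn-testable* if, for each of its sentences, both $\phi\supset\psi$ and $\phi\wedge\psi$ are supplied as equivalent conjunctions of Horn clauses. Its *length* $N$ is the total length of these formulas.

Every tolerance test on such a database is a Horn satisfiability problem of size $O(N)$. Ordinary rules, with a conjunction of atoms as antecedent and a literal as consequent, meet the condition. So does the default
$$(z\supset y)\rightarrow z,$$
whose material counterpart is equivalent to $z$, and which is verified exactly when $z\wedge y$ holds. We call it a *switch*. While present it holds $z$ true in every test, and its own test also makes $y$ true.

**Definition 3** (*Program*). A *program* for $D\cup S$ is a finite set of rules $g\leftarrow g'\wedge g''$. Its atoms include $\top$, an atom *alarm*, and a *selector* for each default. On input $D'\subseteq D$, it derives atoms by forward chaining from $\top$ and the selectors of $D'$. Its *size* is its number of rules.

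**Definition 4** (*Checker*). A program is *sound* if it derives *alarm* only when $D'\cup S$ is p-inconsistent. It is *$\nu$-complete* if it derives *alarm* whenever $D'\cup S$ is p-inconsistent and $|D'|\le\nu$. A sound, $|D|$-complete program is a *checker*.

Soundness is required on inputs of every size.

## 3 The Size of Checkers for Consistency and Entailment

The first theorem expresses the procedure of Goldszmidt and Pearl as a program.

**Theorem 1** Every Horn-testable database $D\cup S$ of length $N$, with $S$ p-consistent, has a checker of size $O(|D|^2N)$.

Our main result is a lower bound with the same exponent.

**Theorem 2** For every $\alpha<3$ there are a constant $\nu$ and Horn-testable databases $D\cup S$ of arbitrarily large length $N$ such that:

1. $S$ is p-consistent, $|D|=\Theta(N)$, and every sentence is a switch or an ordinary rule of bounded length.
2. Every sound, $\nu$-complete program has at least $N^{\alpha}$ rules.

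Hence the bound in Theorem 1 cannot be replaced by $O(|D|^{a}N^{b})$ for any $a+b<3$. The contradictions responsible for this are small. The expense lies in distinguishing them from large consistent sets with long chains of exceptions.

Soundness and $\nu$-completeness make sense for any device that reads the selectors and may raise an alarm.

**Theorem 3** On the databases of Theorem 2, the following devices need size $\Omega(N^{\alpha})$ to be sound and $\nu$-complete:

1. Monotone circuits of fan-in two, including cyclic circuits evaluated at their least fixed point.
2. CNF formulas with auxiliary variables, where the alarm is a conflict reached by unit propagation after the selectors of $D'$ are set true. Size here counts literal occurrences.

The last theorem transfers these bounds to entailment from a consistent database, and to defaults that merely connect two literals.

**Theorem 4** Let $D\cup S$ be a database constructed for Theorem 2.

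1. There are a p-consistent Horn-testable database $D\cup S^{+}$ of length $\Theta(N)$ and a default $d^{*}$ such that, for all $D'\subseteq D$, the set $D'\cup S^{+}$ p-entails $d^{*}$ iff $D'\cup S$ is p-inconsistent.
2. There is a database with $\Theta(N)$ literal occurrences, whose strict sentences are ordinary rules and whose defaults have the form *literal* $\rightarrow$ *literal*, that has the same p-inconsistent selections of defaults as $D\cup S$, up to renaming the defaults.

The database in part 2 is not Horn-testable.

## 4 A Family of Hard Databases

Fix an integer $r\ge2$, and put
$$\ell=4r,\qquad w=8r,\qquad k=L=4w.$$
Let $q$ be a large power of 4, let $m=q^r$, and fix a set $\Xi$ of $\ell$ elements of the field $\mathbb F_q$. Asymptotic notation refers to $q\to\infty$ with $r$ fixed.

There are $L$ *layers*, numbered $0,\dots,L-1$ and arranged in a cycle. The layer *below* layer $i$ is $i-1 \bmod L$. Each layer has $k$ *classes*. Each class has $m$ *nodes*, one for each polynomial over $\mathbb F_q$ of degree less than $r$. We write $\mathrm{cl}(b)$ for the class of node $b$, and $b(\xi)$ for the value of its polynomial at $\xi$.

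Each node $a$ owns the following defaults:

1. The switch $(z_a\supset y_a)\rightarrow z_a$.
2. The *links* $y_a\rightarrow u_{c,\xi,\eta}$, for every class $c$ in the layer below $a$, every $\xi\in\Xi$ and every $\eta\in\mathbb F_q$.

The strict sentences are:

3. $z_b\wedge\bigwedge_{\xi\in\Xi}u_{\mathrm{cl}(b),\xi,b(\xi)}\Rightarrow o_{\mathrm{cl}(b)}$, for every node $b$.
4. $o_{c_1}\wedge\dots\wedge o_{c_{k-1}}\Rightarrow\neg o_{c_k}$, for every layer, where $c_1,\dots,c_k$ are its classes.

Both $|D|$ and $N$ are $\Theta(q^{r+1})$.

For $b$ in the layer below $a$, the *pointer* from $a$ to $b$ is the set of $\ell$ links $y_a\rightarrow u_{\mathrm{cl}(b),\xi,b(\xi)}$ with $\xi\in\Xi$. Different pointers share links, so $\Theta(m^2)$ pointers fit into $\Theta(mq)$ defaults.

**Definition 5** (*Core*). A *core* of $D'\subseteq D$ is a non-empty set $U$ of nodes such that, for each $a\in U$, the set $D'$ contains the switch of $a$ and, for every class $c$ in the layer below $a$, a pointer from $a$ to some node of $U\cap c$.

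**Lemma 1** $S$ is p-consistent, and $D'\cup S$ is p-inconsistent iff $D'$ has a core.

We compare two kinds of input.

**Small contradictions.** A *transversal* $T$ contains one node from every class. Let $D_T$ consist of the switches of the nodes of $T$ and all pointers between nodes of $T$. Then $T$ is a core of $D_T$, and $|D_T|$ is the constant
$$\nu=kL(1+k\ell).$$

**Long chains of exceptions.** Put $K=m/\sqrt q$, an even integer. A random *labeling* $\omega$ gives each node $a$, in layer $i$ say, a label with two parts:

- a *level* $h(a)$, uniform in $\{i,i+L,\dots,i+(K-1)L\}$;
- a *critical class* $\sigma(a)$, uniform among the $k$ classes of the layer below $a$.

All choices are independent. The set $D_\omega$ consists of all switches, together with the pointer from $a$ to $b$ for each $b$ in the layer below $a$ such that
$$\mathrm{cl}(b)\ne\sigma(a)\quad\text{or}\quad h(b)=h(a)-1. \tag{1}$$

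**Lemma 2** With probability $1-o(1)$, $D_\omega\cup S$ is p-consistent.

The proof of Theorem 2 follows a derivation of the alarm from $D_T$. It shows that each derived atom is also derived from $D_\omega$, for all typical $\omega$ in which a few nodes of $T$ have suitable labels with levels above a threshold. The threshold has to rise only when the derivation passes from one node of $T$ to another. Any given rule does this for about a $1/m^2$ fraction of transversals, and soundness requires about $K$ rises. This gives nearly $Km^2$ rules.

## 5 Examples

**Example 1** On *chains* and *cycles*.

Take three switches $d_i:(z_i\supset y_i)\rightarrow z_i$ and the strict sentences $y_2\Rightarrow\neg z_1$ and $y_3\Rightarrow\neg z_2$. At first only $d_1$ is tolerated. Removing it releases $d_2$, and removing $d_2$ releases $d_3$, so the database is consistent. If we add $y_1\Rightarrow\neg z_3$, the three switches block one another and form an offending set.

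A program can distinguish such a cycle from a chain by counting steps, or by remembering its starting point. In section 4 a core must continue into all $k$ classes below each node, so one cycle of pointers no longer proves inconsistency. Indeed, the consistent sets $D_\omega$ typically contain many cycles.

**Example 2** On *presence* and *absence*.

An unrestricted algorithm can decide our instances in time $O(N^2)$. It lists the pointers contained in $D'$ and discards the nodes whose switches are absent. It then repeatedly discards any node that has no pointer to a surviving node in one of the classes below it, keeping one counter per node and class. A core exists iff some node survives.

This algorithm reasons recursively from the absence of sentences, which Definition 3 does not allow. The restriction on programs in Theorem 2 is therefore essential for this family.

## 6 Conclusions

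For Horn-testable databases, the worst-case size of a forward-chaining consistency checker has exponent exactly three. Within this model, the procedure of Goldszmidt and Pearl cannot be improved in the worst case by any fixed power of the database length. Auxiliary atoms, recursion, and a restriction to contradictions of a sufficiently large constant size all leave the lower bound in force.

Three questions remain. We do not know whether the bound holds when every sentence is an ordinary rule, with no switches. We have treated only $|D|=\Theta(N)$, and the product $|D|^2N$ may not be tight when defaults are scarce. Finally, our argument gives no lower bound on the running time of unrestricted algorithms.

## Acknowledgments

The proof builds on the approximation method of [Razborov, 85] and [Alon and Boppana, 87]. Lemma 4 adapts the probabilistic sunflower argument of [Rossman, 14], using the passage to a spread subfamily found in [Alweiss et al., 21]. The encoding of pointers by polynomials comes from [Kautz and Singleton, 64]. The translations in Theorem 3 are standard; compare [Bessiere et al., 09].

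## A Appendix: Theorems and Proofs

**Theorem 1** Every Horn-testable database of length $N$, with $S$ p-consistent, has a checker of size $O(|D|^2N)$.

**Proof** Use atoms $live(d,t)$ for $d\in D$ and $0\le t\le|D|$, with $live(d,0)$ the selector of $d$. For each $d$ and each $t<|D|$, take a fresh copy of the propositional variables and an atom $fail(d,t)$. In this copy, write as rules the Horn clauses of:

- the formula $\phi\wedge\psi$ of $d$;
- the material counterparts of $S$;
- the material counterpart of each $d'\in D$, with $live(d',t)$ added to every body.

Clauses without a positive literal receive the head $fail(d,t)$. Add the rules
$$live(d,t+1)\leftarrow live(d,t)\wedge fail(d,t),\qquad alarm\leftarrow live(d,|D|).$$
After splitting long bodies and padding short ones with $\top$, there are $O(|D|^2N)$ rules.

Let $D_t$ be the set of $d$ for which $live(d,t)$ is derived. Forward chaining decides Horn satisfiability, so $D_{t+1}$ consists of the members of $D_t$ not tolerated by $D_t\cup S$. An offending subset of the input therefore stays in every $D_t$. Conversely, if $D_{|D|}$ is non-empty, then $D_t=D_{t+1}\neq\emptyset$ for some $t$, and this set is offending. Apply (GP1). ∎

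**Lemma 1** $S$ is p-consistent, and $D'\cup S$ is p-inconsistent iff $D'$ has a core.

**Proof** Given a strict sentence, make true exactly the atoms written unnegated in it. This verifies the sentence and falsifies nothing in $S$. Thus $S$ is p-consistent.

Let $D''\subseteq D$, let $Z$ be the set of nodes whose switches are in $D''$, and let $d\in D''$ be owned by $a$. An assignment that verifies $d$ and falsifies nothing in $D''\cup S$ must make true:

- $y_a$, and $z_b$ for all $b\in Z$;
- the consequents of the links of $a$ in $D''$;
- $o_c$, whenever $D''$ contains a pointer from $a$ to a node of $Z\cap c$.

Making exactly these atoms true verifies $d$. It falsifies nothing in $D''\cup S$, except possibly sentence 4 for the layer below $a$. Hence $d$ fails to be tolerated iff, for every class $c$ in that layer, $D''$ contains a pointer from $a$ into $Z\cap c$.

It follows that if $D''\subseteq D'$ is offending, then $Z$ is non-empty and is a core of $D'$. Conversely, the defaults of $D'$ owned by the nodes of a core form an offending set. Apply (GP1). ∎

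**Lemma 2** With probability $1-o(1)$, $D_\omega\cup S$ is p-consistent.

**Proof** Say that level $j$ *imitates* node $b$ if for every $\xi\in\Xi$ there is a node $b_\xi\ne b$ in the class of $b$ with $h(b_\xi)=j$ and $b_\xi(\xi)=b(\xi)$.

Grouping together the points $\xi$ that use the same node gives a partition of $\Xi$. A block of size $i$ has $i<r$, and at most $q^{r-i}$ nodes agree with $b$ on it. Distinct nodes have independent levels. So a partition with block sizes $i_1,\dots,i_t$ is realized with probability at most
$$\prod_{s=1}^{t}\frac{q^{r-i_s}}{K}=q^{t/2-\ell}\le q^{-2r}.$$
There are $O(1)$ partitions and $O(mK)=O(q^{2r-1/2})$ pairs $(b,j)$. With probability $1-o(1)$, therefore, no level imitates any node.

In that event, every pointer contained in $D_\omega$ from a node $a$ into $\sigma(a)$ ends at level $h(a)-1$. A core could then have no node of least level. Apply Lemma 1. ∎

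**Theorem 2** For every $\alpha<3$, if $r$ and then $q$ are large enough, every sound, $\nu$-complete program for the database of section 4 has at least $N^\alpha$ rules.

**Proof** Part 1 of the statement in section 3 follows from the construction and Lemma 1. We show that, for large $q$, a sound, $\nu$-complete program has more than $q^{3r-1}$ rules. Since $N=\Theta(q^{r+1})$, it then suffices to choose $r$ with $3-4/(r+1)>\alpha$.

Suppose that such a program has at most $q^{3r-1}$ rules. We may assume that it has $O(q^{3r-1})$ atoms.

*Step 1. Local conditions on labelings.*

A *patch* is a set of at most $2w$ nodes from distinct classes. A *threshold* is an integer $\theta$ with $0\le\theta\le KL/2$. A patch *avoids* $\theta$ if it has no node in layer $\theta\bmod L$.

For a patch $A$ and a threshold $\theta$, let $E(A,\theta)$ be the event that:

- (i) $h(a)\ge\theta$ for all $a\in A$;
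- (ii) the classes $\sigma(a)$, for $a\in A$, are distinct;
- (iii) $h(b)=h(a)-1$ whenever $a,b\in A$ and $\mathrm{cl}(b)=\sigma(a)$.

This event depends only on the labels of $A$. It can only shrink when $A$ or $\theta$ grows, and $E(\emptyset,\theta)$ always holds.

**Lemma 3** Let $C$ be a patch and $I$ a set of classes not represented in $C$, with $|C|+|I|\le2w$. Fix labels on $C$ that satisfy $E(C,\theta)$. Suppose that either

- (a) $C$ avoids $\theta$, or
- (b) no class of $I$ lies in the layer below a node of $C$.

Then for each class of $I$ one can designate a set of *suitable* labels with the following property. If $B$ consists of one node from each class of $I$, and all labels on $B$ are suitable, then $E(C\cup B,\theta)$ holds. A random label is suitable with probability at least $1/(kK)$ in case (a), and at least $1/(2k)$ in case (b).

**Proof** For each $c\in I$ in turn, choose a class $\tau_c$ in the layer below $c$. Require it to differ from the classes in $I$, the classes represented in $C$, the critical classes of the nodes of $C$, and the earlier choices. Fewer than $4w=k$ classes are excluded, so this is possible.

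A label for class $c$ is suitable if its critical class is $\tau_c$ and its level is as follows.

- If $c=\sigma(a)$ for some $a\in C$, the level must be $h(a)-1$. The node $a$ is unique by (ii). This situation does not arise in case (b). In case (a), $h(a)\not\equiv\theta\pmod L$, so $h(a)-1\ge\theta\ge0$. Thus $h(a)-1$ is one of the $K$ levels available to $c$.
- Otherwise the level must be at least $\theta$, which has probability at least $1/2$.

Conditions (i) and (ii) for $C\cup B$ follow at once. Condition (iii) is vacuous for $a\in B$, because no $\tau_c$ is represented in $C\cup B$. For $a\in C$ it follows from $E(C,\theta)$ and the prescribed levels. ∎

Put $\gamma=(2k)^{-2w}$, a positive constant. Case (b) with $C=\emptyset$ gives
$$P(E(A,\theta))\ge\gamma\quad\text{for all patches } A \text{ and thresholds }\theta. \tag{2}$$

*Step 2. Forcing.*

Let $\delta=\exp(-\ln^2q)$. Start with the set $\Omega$ of labelings for which $D_\omega\cup S$ is p-consistent. For an atom $g$, a patch $A$ and a threshold $\theta$, consider
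$$\{\omega\in\Omega\cap E(A,\theta):\ g\text{ is not derived from }D_\omega\}. \tag{3}$$
As long as one of these sets is non-empty and has probability at most $\delta$, remove it from $\Omega$. Probabilities always refer to the original distribution of labelings.

Each triple $(g,A,\theta)$ is used at most once, and the number of triples is polynomial in $q$. By Lemma 2, the final $\Omega$ has probability $1-o(1)$. Every set (3) is now empty or has probability greater than $\delta$.

Say that $A$ *forces $g$ at $\theta$* if (3) is empty. Forcing has four properties.

- **(F1)** It is preserved when the patch or the threshold grows.
- **(F2)** If $g\leftarrow g'\wedge g''$ is a rule, $A'$ and $A''$ force $g'$ and $g''$ at $\theta$, and $A'\cup A''$ is a patch, then $A'\cup A''$ forces $g$ at $\theta$.
- **(F3)** If patches $A_i$ force $g$ at $\theta$, and $P\big(E(C,\theta)\setminus\bigcup_iE(A_i,\theta)\big)\le\delta$, then $C$ forces $g$ at $\theta$.
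- **(F4)** No patch forces *alarm* at any threshold.

The first two follow from the monotonicity of $E$. For (F3), the set (3) for $C$ has probability at most $\delta$, and so is empty. For (F4), the set $\Omega\cap E(A,\theta)$ is non-empty by (2), and the program is sound.

A patch is *$\theta$-minimal for $g$* if it forces $g$ at $\theta$ and none of its proper subsets does. An atom is *trivial* if the empty patch forces it. Triviality does not depend on the threshold.

*Step 3. Minimal patches are scarce.*

We use Janson's inequality ([Janson et al., 00], Theorem 2.14). Let a random set contain each element of a finite set independently with probability $p$, and let $\mathcal G$ be a non-empty family of non-empty subsets. Put
$$\mu=\sum_{B\in\mathcal G}p^{|B|},\qquad \Delta=\sum_{B\cap B'\neq\emptyset}p^{|B\cup B'|},$$
where the second sum is over ordered pairs from $\mathcal G$, including equal ones. Then the random set contains no member of $\mathcal G$ with probability at most $\exp(-\mu^2/(2\Delta))$.

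Let $\kappa=2^{2w+1}kK\ln^2q$.

**Lemma 4** Fix $g$, $\theta$ and a set of $t$ classes, where $1\le t\le2w$ and none of the classes is in layer $\theta\bmod L$. At most $\kappa^t$ patches with exactly these classes are $\theta$-minimal for $g$.

**Proof** Suppose that the family $\mathcal F$ of these patches is larger. Write $\mathcal F_C=\{A\setminus C: C\subseteq A\in\mathcal F\}$, and choose $C$ maximal under inclusion subject to
$$|\mathcal F_C|>\kappa^{t-|C|}.$$
The empty set qualifies, and no set of $t$ or more nodes does. Hence $C$ is a proper subset of a member of $\mathcal F$, and it avoids $\theta$. Put $j=t-|C|$. By maximality, a non-empty set $Q$ disjoint from $C$ lies in at most $\kappa^{j-|Q|}\le\kappa^{-|Q|}|\mathcal F_C|$ members of $\mathcal F_C$.

Fix any labels on $C$ satisfying $E(C,\theta)$, and apply Lemma 3(a) to the remaining $j$ classes. Their nodes have suitable labels independently, each with probability at least $p=1/(kK)$. To bound from above the probability that no member of $\mathcal F_C$ is entirely suitable, we may lower all these probabilities to $p$. Then $\mu=|\mathcal F_C|\,p^j$ and, since $\kappa p\ge1$,
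$$\Delta\le\sum_{B\in\mathcal F_C}\ \sum_{\emptyset\ne Q\subseteq B}\kappa^{-|Q|}\,|\mathcal F_C|\,p^{2j-|Q|}\le\frac{2^{j}\mu^2}{\kappa p}.$$
By Janson's inequality, the probability in question is at most $\exp(-\kappa p/2^{j+1})\le\delta$.

So, given $E(C,\theta)$, some $E(A,\theta)$ with $A\in\mathcal F$ holds with probability at least $1-\delta$. By (F3), $C$ forces $g$ at $\theta$. This contradicts the minimality of a member of $\mathcal F$ containing $C$. ∎

Call two patches *apart* if no node of one lies in the same layer as, or in a layer adjacent to, a node of the other. Let $\rho=\lceil\gamma^{-1}\ln^2q\rceil$.

**Lemma 5** For each atom $g$ and patch $C$ there is a set $H(g,C)$ of at most $2w\rho$ nodes with the following property. If $B$ is non-empty and apart from $C$, and $C\cup B$ is $\theta$-minimal for $g$ for some $\theta$, then $B$ meets $H(g,C)$.

**Proof** Suppose that $B_1,\dots,B_\rho$ are pairwise disjoint sets of this kind, and let $\theta$ be the largest of their thresholds. By (F1), every $C\cup B_i$ forces $g$ at $\theta$.

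Fix any labels on $C$ satisfying $E(C,\theta)$. The events $E(C\cup B_i,\theta)$ are then independent, and by Lemma 3(b) each has probability at least $\gamma$. They all fail with probability at most $(1-\gamma)^\rho\le\delta$. By (F3), $C$ forces $g$ at $\theta$, which contradicts the minimality of the patch whose threshold is $\theta$.

A maximal disjoint family of such sets therefore has fewer than $\rho$ members. Let $H(g,C)$ be its union. ∎

Write $H(g)=H(g,\emptyset)$. This set meets every non-empty minimal patch for $g$, at every threshold. In particular, if $g$ is not trivial, every patch that forces $g$ meets $H(g)$.

*Step 4. Choosing a transversal.*

Let $T$ be a uniformly random transversal. Call $T$ *wide* if, for some $g$ and $\theta$, it contains a patch of more than $w$ nodes that avoids $\theta$ and is $\theta$-minimal for $g$.

A given patch of $t$ nodes lies in $T$ with probability $m^{-t}$, and $\kappa/m=O(q^{-1/2}\ln^2q)$. Apply Lemma 4 and sum over atoms, thresholds and sets of classes. Since $w=8r$,
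$$P(T\text{ is wide})\le O(q^{3r-1})\cdot O(q^{r})\cdot2^{kL}\cdot(\kappa/m)^{w+1}=o(1). \tag{4}$$

A patch is *split* if it is the union of two non-empty patches that are apart. Call a rule $g\leftarrow g'\wedge g''$ *costly* for $T$ if either:

1. $T$ contains two distinct nodes of $H(g)\cup H(g')\cup H(g'')$; or
2. $T$ contains a split patch that is $\theta$-minimal for $g'$ or for $g''$, for some $\theta$.

The first event has probability at most $(6w\rho/m)^2$.

For the second, suppose that the split patch $C\cup B\subseteq T$ is minimal for $g'$. It meets $H(g')$, so we may name its parts so that $C$ does. Then $B$ meets $H(g',C)$. For a set $I$ of at most $2w$ classes, let $T_I$ be the part of $T$ in those classes. The probability that $T_I$ meets $H(g')$ is at most $2w\rho/m$. Given $T_I$, the probability that $T\setminus T_I$ meets $H(g',T_I)$ is also at most $2w\rho/m$. Summing over $I$ and over the two premises bounds the probability of the second event by $2^{kL+1}(2w\rho/m)^2$.

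The expected number of costly rules is therefore
$$O\!\left(q^{3r-1}\,\frac{\ln^4q}{m^2}\right)=O(q^{r-1}\ln^4q)=o(K). \tag{5}$$
By (4), (5) and Markov's inequality, we can fix a transversal $T$ that is not wide and has at most $K/8$ costly rules.

*Step 5. Following the derivation.*

Give each atom $g$ a *phase* $\pi(g)\in\{0,\dots,L-1\}$. If $T\cap H(g)$ is a single node, in layer $i$, let $\pi(g)=(i+L/2)\bmod L$. Otherwise let $\pi(g)=0$.

Run the program on $D_T$, firing one rule at a time and only to derive a new atom. At each stage, let $M$ be $2L$ times the number of costly rules fired so far. Then $M\le KL/4$, so all integers from 0 to $M+2L$ are thresholds when $q$ is large. We prove the following by induction along the run.

> Every atom $g$ derived so far is forced at $M+\pi(g)$ by a subset of $T$ with at most $w$ nodes.

Initially, $\top$ and the selectors of switches are trivial. A link in $D_T$ belongs to a pointer from $a$ to $b$ with $a,b\in T$. Condition (iii) implies (1), so $\{a,b\}$ forces the selector of that link at every threshold.

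Suppose now that $g\leftarrow g'\wedge g''$ fires.

Case 1. *The rule is costly.* Let $M$ denote the value before the firing. By (F1), the premises are forced at $M+L$ by subsets $A'$ and $A''$ of $T$, each with at most $w$ nodes. Since $2w<L$, their union avoids some $\theta$ with $M+L\le\theta<M+2L$. By (F1) and (F2), the union forces $g$ at $\theta$.

A $\theta$-minimal subset of the union has at most $w$ nodes, because $T$ is not wide. The value of $M$ now increases by $2L$. By (F1), the assertion holds for $g$ and for all earlier atoms.

Case 2. *The rule is not costly.* If $g$ is trivial there is nothing to prove. Otherwise, by (F2), at least one premise is not trivial. Each non-trivial premise is forced by a subset of $T$, so its set $H$ meets $T$. As the rule is not costly,
$$T\cap\big(H(g)\cup H(g')\cup H(g'')\big)=\{x\}$$
for a single node $x$. The non-trivial premises thus have the same phase $\pi$, namely the layer opposite to that of $x$. Put $\theta=M+\pi$.

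By the induction hypothesis, we can choose $\theta$-minimal patches $A',A''\subseteq T$ for the two premises, each with at most $w$ nodes. For a trivial premise the patch is empty. A non-empty one contains $x$ and is not split. Its layers are therefore consecutive on the cycle, and all lie within $w-1$ steps of the layer of $x$. Layer $\theta\bmod L=\pi$ is $2w$ steps away, so $A'\cup A''$ avoids $\theta$.

By (F2), this union forces $g$ at $\theta$. Let $A$ be a $\theta$-minimal subset of it. Since $T$ is not wide, $|A|\le w$. Since $g$ is not trivial, $A$ meets $H(g)$, necessarily in $x$. Hence $\pi(g)=\pi$, and the assertion holds with $M$ unchanged.

This completes the induction. The set $D_T$ has $\nu$ members and has a core, so the program derives *alarm* from it. Some patch then forces *alarm*, contradicting (F4). ∎

**Theorem 3** The lower bound holds for monotone circuits and for CNF formulas evaluated by unit propagation.

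**Proof** It suffices to translate each device into a program of linear size. In a circuit, an AND gate becomes one rule and an OR gate becomes two. Forward chaining computes the least fixed point.

For a CNF formula, introduce an atom for each literal, identifying each selector with its positive literal. For a clause $\lambda_1\vee\dots\vee\lambda_t$, use $O(t)$ rules to compute the conjunctions of all prefixes and all suffixes of $\neg\lambda_1,\dots,\neg\lambda_t$. Derive $\lambda_i$ from the prefix before position $i$ and the suffix after it. Derive *alarm* from the full conjunction.

Every step of unit propagation is mirrored by these rules, so a conflict produces the alarm. If propagation stops without a conflict, consider its final literals, together with $\top$ and the conjunctions that they satisfy. This set is closed under the rules and omits *alarm*. ∎

**Theorem 4** The p-inconsistent selections of section 4 can be expressed (1) by entailment from a p-consistent Horn-testable database, and (2) by ordinary strict rules with defaults between literals, in each case with length $\Theta(N)$.

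**Proof of part 1** Take new atoms $e$ and $f$. Obtain $S^{+}$ by conjoining $e$ to the antecedent of each sentence 4, and adding $z_a\Rightarrow\neg f$ for every node $a$. Let $d^{*}$ be $(e\supset f)\rightarrow\neg e$, and let $\bar d$ be the switch $(e\supset f)\rightarrow e$.

As in Lemma 1, $S^{+}$ is p-consistent. With $e$ and $f$ false, the assignments of that lemma show that every member of $D$ is tolerated by
$$D\cup S^{+}\cup\{True\rightarrow(e\supset f)\}.$$
The added default is tolerated too: make exactly the atoms $z_a$ true. So this set and all its subsets are p-consistent. By (GP2), $D'\cup S^{+}$ p-entails $d^{*}$ iff $D'\cup\{\bar d\}$ has an offending subset relative to $S^{+}$. Such a subset must have the form $D''\cup\{\bar d\}$ with $D''\subseteq D'$.

If $D''$ contains no switch, then $\bar d$ is tolerated: make exactly $e$ and $f$ true. If $D''$ contains a switch, then $f$ is forced false, and $\bar d$ is not tolerated. In either case $\bar d$ forces $e$ true, so a member of $D''$ is tolerated exactly when it is tolerated by $D''\cup S$.

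Every offending set relative to $S$ contains a switch, by the proof of Lemma 1. Hence $D''\cup\{\bar d\}$ is offending relative to $S^{+}$ iff $D''$ is offending relative to $S$.

**Proof of part 2** Number the nodes $1,\dots,n$. Replace the switch of $a$ by $\neg z_a\rightarrow y_a$. With new atoms $v_a$, add the strict sentences
$$y_a\Rightarrow v_a\quad(a\le n),\qquad v_a\Rightarrow v_{a+1},\quad v_a\Rightarrow\neg y_{a+1}\quad(a<n).$$
These allow at most one $y_a$ to be true. The new sentences with index $a$ are tolerated by the strict part: make exactly $y_a,v_a,\dots,v_n$ true. The old strict sentences are tolerated as before.

Verifying a default owned by $a$ makes $y_a$ true, and hence every other $y_b$ false. For each $b\ne a$ whose replaced switch is present, $z_b$ is then forced true. Conversely, take the assignment in the proof of Lemma 1, make $z_a$ false, and make $v_a,\dots,v_n$ true. It verifies the default and falsifies nothing, except possibly sentence 4 for the layer below $a$. The value of $z_a$ does not affect that sentence, since $a$ is not in that layer.

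The criterion for tolerance is thus the same as in Lemma 1, and so are the offending sets. ∎
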